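# Robust Equilibria in Multi-Defender Security Games: A Characterization of Attackers and a Hardness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-defender Stackelberg security game, a probabilistic attacker removes the need for tie-breaking and makes equilibria robust, provided that they exist. We determine which attackers guarantee existence. Consider continuous, full-support attack rules on at least four targets, under which the probability of a target increases strictly to one with its utility. Such a rule gives every game a Nash equilibrium if and only if it has Luce's form $\omega_t\propto f_t(u_t)$, with every $f_t$ and every $1/f_t$ convex. Among these rules, logit is the only one generated by additive noise.

The failure persists as the noise vanishes. For every atomless non-Gumbel distribution, i.i.d. noise with suitable target-specific offsets leaves a fixed two-defender game without any $\zeta$-equilibrium, where $\zeta>0$ does not shrink with the noise. A further example, with four targets, refutes the approximate-equilibrium theorem of Mutzari, Aumann and Kraus as stated. Finally, for every admissible weight function, used at all targets, computing an equilibrium to inverse-polynomial accuracy is PPAD-hard when the number of defenders is unbounded. This includes soft-max attackers that are arbitrarily close to rational.

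## 1 Introduction

In a Stackelberg security game, a defender commits to a randomized protection of a set of targets, and an attacker then chooses where to strike [Tambe, 2011]. When several agencies with different interests protect the same targets, one obtains a multi-defender Stackelberg security game (MSSG). Equilibria and coalitions in MSSGs were first analyzed for a perfectly rational attacker [Gan et al., 2018; Mutzari et al., 2021]. Those solutions depend on how the attacker breaks exact ties, so a tiny error in its payoffs can destroy them.

**Noise and Robustness.** Mutzari, Aumann and Kraus [2022], henceforth MAK, proposed to replace the attacker's best response by a continuous probability distribution over the targets. Every approximate equilibrium is then robust to small perturbations. They deliberately leave the form of this distribution open, because it should cover estimation errors, noisy observation and bounded rationality alike. Besides smoothness, monotonicity and concentration near the best response, they assume only Luce's independence axiom.

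**The Existence Question.** This program is useful only if equilibria exist and can be found. Continuity does not ensure existence, since a defender's utility need not be quasi-concave. MAK's Theorem 2 asserts that concentration is enough: in every non-saturated game, a polynomial-time algorithm finds an equilibrium whose error vanishes with the noise. On this view the shape of the noise is immaterial, and the independence axiom, which excludes even Gaussian errors, looks dispensable. We show that the shape of the noise decides whether existence is guaranteed.

**Our Contribution.** Throughout, each defender commits to a single coverage vector, as in MAK.

1. *A characterization* (Theorem 1). We consider all continuous, full-support attackers on $m\ge4$ targets for which a target's probability increases strictly to one with its utility. Equilibria exist in all games exactly when $\omega_t\propto f_t(u_t)$ with $f_t$ and $1/f_t$ convex. The main point is necessity: the independence axiom follows from the existence of equilibria, already in two-defender games. Logit is the only additive-noise attacker in this class that qualifies.
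2. *Vanishing noise does not help* (Theorems 2 and 3). For every atomless non-Gumbel distribution, there is a fixed non-saturated game in which i.i.d. noise, with suitable offsets of the same scale, rules out $\zeta$-equilibria for a fixed $\zeta>0$ at all small scales. The same failure occurs within MAK's axioms, so their Theorem 2 is false as stated.
3. *Existence does not bring tractability* (Theorem 4). Fix any weight function allowed by the characterization and use it at all targets. Computing an $n^{-16}$-equilibrium of an $n$-defender game is PPAD-hard. For soft-max, the same games are hard at all sufficiently high levels of rationality.

These are worst-case results. The games in items 2 and 3 have exactly balanced resources, and we do not claim that typical games behave this way at very small noise. We do not study the core.

**Selected Related Work.** For a rational attacker and pessimistic deviators, Gan et al. [2018] compute approximate equilibria in polynomial time. Earlier non-existence results change the defenders' side of the model, by adding protection costs [Lou et al., 2017] or schedules [Song et al., 2023]. We keep the basic model and vary only the attacker.

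For one defender, Yang et al. [2012] solve the soft-max problem efficiently by taking the attack weights as variables. Our sufficiency proof adapts their substitution. Thus multiple defenders and a soft-max attacker are each tractable alone, while Theorem 4 shows that their combination is PPAD-hard. Rahman et al. [2026] report that a single defender who assumes logit noise still does well when the noise is Gaussian. For existence with several defenders, these two models fall on opposite sides.

In price competition, Caplin and Nalebuff [1991] and Nocke and Schutz [2018; 2025] give sufficient conditions for equilibrium, the latter for demand with an independence property. Asking which primitives guarantee equilibrium in every game follows the example of Harks and Klimm [2012] for congestion games. The links between independence, ratio scales and Gumbel noise are due to Luce [1959] and Yellott [1977]. Our reduction starts from the threshold games of Papadimitriou and Peng [2021]; see also Deligkas et al. [2022].

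## 2 The Robust MSSG Model

**The Standard Model.** There are $n$ defenders and $m$ targets. Defender $i$ has $k_i\in\mathbb N$ resources and chooses $x_i\in[0,1]^m$ with $\sum_t x_{i,t}\le k_i$. The coverage of target $t$ is
$$c_t=1-\prod_i(1-x_{i,t}).$$
An attack on $t$ gives the attacker and defender $i$, respectively,
$$u_t=(1-c_t)r^a(t)+c_tp^a(t),\qquad U_i(c_t,t)=c_tr_i^d(t)+(1-c_t)p_i^d(t),$$
where $r^a(t)>p^a(t)\ge0$ and $r_i^d(t)>p_i^d(t)$. The attacker chooses $t$ with probability $\omega_t(u)$, so the utility of defender $i$ is
$$U_i=\sum_t\omega_t(u)\,U_i(c_t,t).$$

**Attackers.** Our characterization ranges over the following class. It assumes no symmetry, differentiability or independence.

**Definition 1 (Responsive Attacker).** A continuous map $\omega$ from $\mathbb R_+^m$ to distributions over the targets is *responsive* if, for every $t$:

1. $\omega_t(u)>0$ for all $u$;
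2. $\omega_t$ is strictly increasing in $u_t$;
3. $\omega_t(u)\to1$ as $u_t\to\infty$ with $u_{-t}$ fixed.

For example, an attacker who maximizes $u_t+\xi_t$ is responsive whenever the noise vector $\xi$ has an everywhere positive density.

**Definition 2 (Luce Attacker).** The map $\omega$ is a *Luce attacker* if
$$\omega_t(u)=\frac{f_t(u_t)}{\sum_s f_s(u_s)}$$
for positive continuous functions $f_t$. We call $w_t=f_t(u_t)$ the *weight* of $t$. The attacker is *logit* if $f_t(u)=\alpha_te^{\lambda u}$ with $\lambda>0$, and *soft-max* if in addition all $\alpha_t$ are equal.

MAK's attacker behaviour functions (ABFs) are continuously differentiable and monotone. They also satisfy the independence axiom: conditional on an attack inside a set of targets, its distribution does not depend on utilities outside that set. A Luce attacker with increasing $C^1$ weights is an ABF.

An ABF is a *$(\delta,\epsilon)$-ABF* if $u_s<u_t-\delta$ implies $\omega_s(u)<\epsilon$. Given $\epsilon$, a game is *$\alpha$-saturated* if some coverage with $\sum_tc_t\le\sum_ik_i$ has a target with $c_t\ge1-\alpha$ that is attacked with probability at least $\epsilon$.

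## 3 Solution Concepts

**$\zeta$-Nash Equilibrium.** A defender's *regret* at a profile is the most it can gain by changing its own strategy. A profile is a *$\zeta$-NE* if all regrets are at most $\zeta$. An *NE* is a $0$-NE.

**Robustness.** Following MAK, a $\zeta$-NE is *$\eta$-robust* if it remains a $\zeta$-NE when the payoffs and $\omega$ are changed by at most $\eta$ in the supremum norm.

Let $\omega$ be continuous. By uniform continuity, for each $\zeta>0$ an NE is an $\eta$-robust $\zeta$-NE for some $\eta>0$. By compactness, a game with a $\zeta$-NE for every $\zeta>0$ has an NE. So a game has robust equilibria of every accuracy exactly when it has an NE.

**Weak Games.** A *weak game* is defined like a game, except that rewards may equal penalties. Counterexamples may be built from weak games.

**Lemma 1.**

1. *If a weak game has no NE against a continuous $\omega$, then some game with the same defenders, resources and targets has no $\zeta$-NE against $\omega$, for some $\zeta>0$.*
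2. *Raising all the defenders' rewards by $\Delta$ changes each regret by at most $\Delta$, for every $\omega$.*

*Proof.* The largest regret is jointly continuous in the profile and the payoffs. In the weak game it is positive on the compact set of profiles. It therefore stays bounded away from zero when all rewards are raised slightly. For the second part, each utility rises by an amount in $[0,\Delta]$. ∎

## 4 The Characterization Theorem

**Theorem 1.** *Let $\omega$ be a responsive attacker on $m\ge4$ targets. The following are equivalent.*

- *(a) Every game, with any number of defenders and resources, has an NE against $\omega$.*
- *(b) Every game with two defenders, each with one resource, has a $\zeta$-NE against $\omega$ for every $\zeta>0$.*
- *(c) $\omega$ is a Luce attacker, and $f_t$ and $1/f_t$ are convex for every $t$.*

Condition (c) holds for logit, and for $f_t(u)=(1+u)^\gamma$ with $\gamma\ge1$.

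**Curved Responses.** A *response curve* is a map $u_t\mapsto\omega(u_t,u_{-t})$ with $u_{-t}$ fixed. Suppose that such a curve bends. Then a defender can be given payoffs under which it likes both extremes of coverage and dislikes the middle. An opponent who wants the middle chases it forever.

**Lemma 2.** *If some response curve of a responsive attacker is not contained in a line, then some weak game with two defenders, each with one resource, has no NE.*

*Proof.* Choose $a<a_0<b$ at which the curve takes affinely independent values. These values are probability vectors, so they are linearly independent. Hence there is $P\in\mathbb R^m$ such that $P\cdot\omega$ equals $1,0,1$ at $u_t=a,a_0,b$. Replace $a$ by the largest point of $(a,a_0)$ at which $P\cdot\omega=1/2$.

Set $r^a(t)=b$ and $p^a(t)=a$. For $j\ne t$, set $r^a(j)=p^a(j)=u_j$. The attack distribution now depends only on $c_t$. Write $\varphi(c_t)=P\cdot\omega$. For some $v\in(0,1)$,
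$$\varphi(0)=1,\qquad\varphi(1)=\tfrac12,\qquad\varphi<\tfrac12\ \text{ on }[v,1).$$

Fix a target $s\ne t$, and let $\pi(c_t)>0$ be its attack probability. Choose $v'\in[v,1)$ with $\pi(c)>(1-c)\pi(1)$ on $[v',1]$. Then choose $\beta>0$ with $\beta<\frac12-\varphi$ on $[v,v']$.

An attack on $j$ pays $P_j$ to defender 1 and $-P_j$ to defender 2. Defender 2 gets an additional $\beta$ if an attack on $s$ is caught. Thus
$$U_1=\varphi(c_t),\qquad U_2=-\varphi(c_t)+\beta c_s\pi(c_t).$$

Suppose that $(x,y)$ is an NE. Defender 1 can cover $t$ fully, so $\varphi(c_t)\ge\frac12$ and $U_2\le-\frac12+\beta$.

If $x_t\le v'$, defender 2 can set $c_t=\max\{x_t,v\}$ and earn more than $-\frac12+\beta$. Therefore $x_t>v'$. Together with $\varphi(c_t)\ge\frac12$, this forces $c_t=1$.

If $y_t=1$, then $c_s=x_s\le1-x_t$. Moving its whole resource to $s$ gives defender 2
$$-\varphi(x_t)+\beta\pi(x_t)>-\tfrac12+\beta(1-x_t)\pi(1)\ge U_2.$$

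So $y_t<1$ and $x_t=1$. The unique best response of defender 2 is then $y_s=1$. Against it, defender 1 gains by uncovering $t$, a contradiction. ∎

**Straight Responses.** Straight response curves yield independence, and Luce's argument then gives a ratio scale.

**Lemma 3.** *Let $m\ge3$, and let $\omega$ be continuous on $\mathbb R_+^m$ or on $\mathbb R^m$ and satisfy conditions 1 and 3 of Definition 1. If every response curve lies on a line, then $\omega$ is a Luce attacker.*

*Proof.* By condition 3, the line containing a response curve of $t$ also contains the unit vector $e_t$. So $\omega_s/\omega_{s'}$ does not depend on $u_t$ when $s,s'\ne t$. It is therefore a function $R_{ss'}(u_s,u_{s'})$.

For $s\ne1$ put $f_s(u_s)=R_{s1}(u_s,0)$. Evaluating at $u_1=0$ gives $R_{ss'}=f_s/f_{s'}$ for $s,s'\ne1$. Consequently $R_{1s}(u_1,u_s)f_s(u_s)$ is the same for all $s\neq1$. There are at least two such $s$, so this quantity depends on $u_1$ alone. Call it $f_1(u_1)$. ∎

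**The Shape of the Weights.** The two convexity conditions correspond to two uses of a resource. Convexity of $f_t$ makes the cost of deterring an attack convex. Convexity of $1/f_t$ makes the gain from catching an attack concave. If either fails, a best response can be made to jump, and a second defender can turn the jump into a cycle.

**Lemma 4.** *Let $\omega$ be a responsive Luce attacker with $m\ge4$. If $f_t$ or $1/f_t$ is not convex for some $t$, then some weak game with two defenders, each with one resource, has no NE.*

The proof is in Appendix A.

**Lemma 5.** *If every $f_t$ is strictly increasing, and $f_t$ and $1/f_t$ are convex, then every game has an NE against the corresponding Luce attacker.*

*Proof.* For $\theta\in(0,1)$, restrict all strategies to $x_{i,t}\le1-\theta$, and replace $U_i$ by
$$U_i^\theta=\frac{\sum_tw_tU_i(c_t,t)-\theta\sum_tw_t^2}{\sum_tw_t}.$$

Fix the strategies of the other defenders. Then $u_t$ is a strictly decreasing affine function of $x_{i,t}$, so defender $i$ may take the weights $w_t$ as its variables. Since $f_t^{-1}$ is concave, $x_{i,t}$ is convex in $w_t$. Hence the feasible weight vectors form a convex set.

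Next, $U_i(c_t,t)=p_t-q_tf_t^{-1}(w_t)$ for constants $p_t$ and $q_t>0$. Let $\psi_t$ be the inverse of the convex decreasing function $1/f_t$. It is convex, and so is its perspective $w\psi_t(1/w)=wf_t^{-1}(w)$. The numerator $N(w)$ of $U_i^\theta$ is therefore strictly concave.

If $V$ is the maximum of $U_i^\theta$, every best response maximizes the strictly concave function $N(w)-V\sum_tw_t$. So the best response is unique, and it is continuous by Berge's theorem. Brouwer's theorem gives an equilibrium of the modified game.

Let $\theta\to0$ along a subsequence on which these equilibria converge. We have $U_i^\theta\to U_i$ uniformly, and any deviation $x_i'$ is the limit of the permitted deviations $(1-\theta)x_i'$. So the limit is an NE. ∎

*Proof of Theorem 1.* Clearly (a) implies (b), and (c) implies (a) by Lemma 5. Assume (b). By Lemma 1, every weak game with two defenders, each with one resource, has an NE. Lemmas 2 and 3 show that $\omega$ is a Luce attacker, and Lemma 4 gives both convexity conditions. ∎

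**Corollary 1.** *Let $m\ge4$, and let the attacker maximize $u_t+\xi_t$, where the possibly correlated noise $\xi$ has an everywhere positive density. Every game has an NE if and only if this attacker is logit.*

*Proof.* Adding $h$ to all utilities leaves $\omega$ unchanged. For a Luce attacker, this means that $f_t(u+h)/f_t(u)$ depends on neither $t$ nor $u$. The ratio is continuous and multiplicative in $h$, so it equals $e^{\lambda h}$. Condition 3 of Definition 1 gives $\lambda>0$. Now apply Theorem 1. ∎

## 5 Nash Equilibrium under Vanishing Noise

The counterexamples above are tailored to one attacker, and they may be saturated. One could still hope that in a fixed non-saturated game the unavoidable regret vanishes with the noise. For i.i.d. noise with offsets, this is guaranteed only in the Gumbel case.

**Theorem 2.** *Let $F$ be an atomless distribution on $\mathbb R$. For $\delta>0$ and $\mu\in\mathbb R^m$, let $\omega^{\delta,\mu}$ be the attacker who maximizes $u_t+\delta(\mu_t+\xi_t)$, where the $\xi_t$ are i.i.d. with law $F$.*

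1. *If $F$ is a Gumbel distribution, every game has an NE against every $\omega^{\delta,\mu}$.*
2. *Otherwise, there are a game $G$ with seven targets and two defenders, each with one resource, a vector $\mu$, and $\zeta>0$, such that $G$ has no $\zeta$-NE against $\omega^{\delta,\mu}$ for any sufficiently small $\delta$. For each $\epsilon>0$, the game is not $\frac14$-saturated when $\delta$ is small.*

Equivalently, the noise in part 2 can be taken exactly i.i.d., if the attacker's payoffs in $G$ are shifted by $\delta\mu$.

Gumbel noise gives a logit attacker, so part 1 follows from Lemma 5. For part 2, let $\chi(z)$ be the distribution of $\arg\max_{t\le3}(z_t+\xi_t)$, for $z\in\mathbb R^3$. It is continuous because $F$ is atomless. We use a form of Yellott's theorem, proved in Appendix B.

**Lemma 6.** *If $F$ is not Gumbel, then some curve $a\mapsto\chi(a,\mu_2,\mu_3)$ is not contained in a line.*

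**The Game.** As in Lemma 2, there are $a_-<a_0<a_+$, a vector $P$ and $\gamma>0$ such that $\varphi(a)=P\cdot\chi(a,\mu_2,\mu_3)$ satisfies
$$\varphi(a_-)=\varphi(a_+)=\varphi(a_0)+\gamma.$$
After shifting and scaling, $P\in[0,1]^3$. Put $\kappa=a_+-a_-$, and let $R$ be large.

Besides targets $1,2,3$, each defender $i$ has a pair $B_i$ of *ballast* targets. They tie up all but $O(\delta)$ of its resource.

| | target 1 | targets 2, 3 | $B_1$ | $B_2$ |
|---|---|---|---|---|
| $r^a$ | $1$ | $1$ | $3/2$ | $3/2$ |
| $p^a$ | $1-\kappa/(2R)$ | $1-1/R^2$ | $1/2$ | $1/2$ |
| $\mu$ | $a_0+\kappa$ | $\mu_2,\ \mu_3$ | $-R$ | $-R$ |
| payoff of defender 1 | $P_1$ | $P_2,\ P_3$ | $0$ | $1$ |

For now the defenders' payoffs do not depend on coverage, and $U_2=1-U_1$. Define the *score* $z_t=\mu_t+(u_t-1)/\delta$, so that the attacker maximizes $z_t+\xi_t$. Below, $o(1)$ denotes an error that becomes arbitrarily small, uniformly over strategies, when first $R$ is taken large and then $\delta$ small.

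Call a strategy of defender $i$ *prudent* if it puts at least $1-2\delta(R+\sqrt R)$ on $B_i$.

**Imprudent Strategies.** Suppose that defender $i$ is not prudent, and let the opponent split its resource evenly over its own ballast. Some target of $B_i$ has score above $\sqrt R$, while all scores outside $B_i$ are at most $\max_{t\le3}\mu_t$. The attack falls in $B_i$ with probability $1-o(1)$, so $U_i=o(1)$.

**Prudent Strategies.** A prudent strategy lowers $z_2$ and $z_3$ by at most $4/R$. It lowers $z_1$ by $s+o(1)$ for some $s\in[0,\kappa]$.

Let the opponent put at most $2\delta(R-\sqrt R)$ on target 1 and split the rest evenly over its own ballast. Those ballast targets have scores at most $-\sqrt R$, so they are attacked with probability $o(1)$. The overlap of the two defenders on target 1 changes $z_1$ by only $O(R\delta)$. Hence, up to $o(1)$, the opponent can choose any
$$z_1\in[a_0-s,\ a_0-s+\kappa].$$
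This interval contains $a_0$ and has length $a_+-a_-$. It therefore also contains $a_-$ or $a_+$.

Extra targets can only take probability away from targets $1,2,3$, so $\omega_t\le\chi_t(z_1,z_2,z_3)$ for $t\le3$. All payoffs lie in $[0,1]$, and defender $i$ gets zero on $B_i$. It follows that:

- if $i=1$, the opponent can enforce $U_1\le\varphi(a_0)+o(1)$;
- if $i=2$, the opponent can enforce $U_2\le1-\varphi(a_0)-\gamma+o(1)$.

**Summing the Regrets.** Both bounds also hold against imprudent strategies, since their main terms are nonnegative. At every profile, defender 2 can therefore earn $1-\varphi(a_0)-o(1)$ by deviating, and defender 1 can earn $\varphi(a_0)+\gamma-o(1)$. The current utilities sum to one, so the regrets sum to at least $\gamma-o(1)$.

Fix $R$ so that this sum exceeds $3\gamma/4$ for all small $\delta$, and raise the defenders' rewards by $\gamma/8$. By Lemma 1, the resulting game has no $\gamma/4$-NE.

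Finally, under any coverage of total at most 2, some ballast target has $c_t\le\frac12$ and hence $u_t\ge1$. A target with coverage at least $\frac34$ has utility below 1 by a fixed amount. Its attack probability thus tends to zero uniformly as $\delta\to0$. This proves Theorem 2. ∎

**Failure within the ABF Axioms.** Imposing the independence axiom does not rescue the claim.

**Theorem 3.** *There are constants $\zeta,\epsilon_0>0$ and a game $G$ with four targets, two defenders with one resource each, and $r^a\equiv1$, $p^a\equiv0$, with the following property. For all $0<\delta<\frac14$ and $0<\epsilon<\epsilon_0$, there is a $(\delta,\epsilon)$-ABF against which $G$ is not $\frac14$-saturated and has no $\zeta$-NE.*

The proof is in Appendix C. This contradicts Theorem 2 of MAK, which promises a $(B\delta+C\epsilon)$-NE with $B,C$ depending only on $G$. Their argument runs a greedy allocation slightly above the common coverage level, and asserts that only one target is left short. In our game, each defender runs out of resources on a different target, however small the increase.

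## 6 The Complexity of Robust Equilibria

For the attackers of Theorem 1(c), an equilibrium always exists. We now show that it is hard to find.

**Theorem 4.** *Fix a continuous, convex, strictly increasing $f:\mathbb R_+\to(0,\infty)$, and let the attacker be the Luce attacker with weight function $f$ at every target. Finding an $n^{-16}$-NE of an $n$-defender game is PPAD-hard, even if each defender has one resource and payoffs in $[0,1]$.*

*For soft-max, there is an absolute constant $\lambda_0$ such that one reduction, whose games do not depend on $\lambda$, works for all $\lambda\ge\lambda_0$.*

**Threshold Games.** An instance consists of a loopless directed graph on $\{1,\dots,n\}$ and a threshold $\tau\in(0,1)$. A *$\rho$-solution* is a vector $z\in[0,1]^n$ such that, for each $i$,
$$\sum_{j\to i}z_j>\tau+\rho\ \Rightarrow\ z_i\le\rho,\qquad \sum_{j\to i}z_j<\tau-\rho\ \Rightarrow\ z_i\ge1-\rho.$$
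There is a constant $\rho\in(0,1)$ for which finding a $\rho$-solution is PPAD-hard, even with in-degrees at most three [Papadimitriou and Peng, 2021, Theorem 4.7 and Section 1]. Adding isolated vertices lets us assume that $n$ is large.

**Normalizing the Weights.** Put $g(y)=f(\bar u(1+y))/f(\bar u)$ for $y\ge-1$. This function is convex and increasing, with $g(0)=1$. We choose $\bar u$, $s_0\in(0,1]$ and $\Gamma$ so that
$$g(-s_0)\le\rho/4,\qquad g(y+d)\le(1+\Gamma d/s_0)\,g(y)\quad\text{for }|y|\le1,\ 0\le d\le s_0. \tag{1}$$

For a fixed $f$, which is necessarily unbounded, take a large integer $\bar u$, $s_0=1$ and $\Gamma=g(3)/g(-1)$. For soft-max with $\lambda\ge\lambda_0=\ln(4/\rho)$, take $\bar u=1$, $s_0=\lambda_0/\lambda$ and $\Gamma=4/\rho$. In the second case, $\bar u$ and $\Gamma$ do not depend on $\lambda$.

**The Reduction.** Set
$$L=n^3,\qquad\sigma=n^{-8},\qquad\zeta=n^{-14},\qquad h=\frac1n-\frac\tau L.$$
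For each vertex $i$, create a defender with one resource, a *gate* target $i$, and a set $B_i$ of $L$ ballast targets. At coverage $c$, the attacker's utility is $\bar u(1-c)$ on a gate and $\bar u(1+\sigma(1/L-c))$ on a ballast target. The normalized weights are thus $g(-c)$ and $g(\sigma(1/L-c))$.

Regardless of coverage, defender $i$ receives:

- $-1$ on each target of $B_i$;
- $-h$ on gate $i$;
- $n$ on each gate $j$ with $j\to i$;
- $0$ on every other target.

The ballast holds each defender's utility very close to $-h$. The weights of its input gates decide on which side of $-h$ that utility falls. This determines whether the defender wants to attract the attacker to its own gate or repel it. Ballast weights react very slowly to coverage, so either wish is cheap to act on.

**Lemma 7.** *Let $n$ be sufficiently large in terms of $\rho$ and $\Gamma$. In any $\zeta$-NE, let $w_i\in(0,1]$ be the weight of gate $i$, and let $I_i=\sum_{j\to i}w_j$. Then*
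$$I_i>\tau+\rho/2\ \Rightarrow\ w_i\le\rho/2,\qquad I_i<\tau-\rho/2\ \Rightarrow\ w_i\ge1-\rho/2.$$

The proof is in Appendix D. Its main task is to control interference, since every defender is free to cover every target.

*Proof of Theorem 4.* Raise the defenders' rewards by $\zeta/2$, and map their payoff range $[-1,n+1]$ affinely onto $[0,1]$. By Lemma 1, an $n^{-16}$-NE of the resulting game is a $\zeta$-NE of the weak game above.

Compute $z_i\in[0,1]$ within $\rho/6$ of $w_i$. For a fixed $f$ a finite lookup table suffices, and for soft-max we evaluate an exponential. Each input sum changes by at most $\rho/2$. By Lemma 7, $z$ is a $\rho$-solution. ∎

The soft-max instances are not $\frac14$-saturated once the attacker is a $(\delta,\epsilon)$-ABF with $\delta<\sigma/2$. Indeed, some ballast target always has utility at least 1, while a target with coverage at least $\frac34$ has utility at most $1-\sigma/2$.

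# Appendix

## A Proof of Lemma 4

Relabel the targets so that $t=1$, and write $f=f_1$. All weight functions are strictly increasing, because $\omega$ is responsive.

**A Payoff with Two Peaks.** We first find $0\le a<b$ and a function
$$\Phi(u)=f(u)(p-qu)+p'+q'u,\qquad q\ge0,\quad q'>0,$$
with $\Phi(a)=\Phi(b)=0$ and $\Phi<0$ on $(a,b)$.

A continuous non-convex function lies strictly above one of its chords, throughout the interior of that chord's interval. If $f$ is not convex, let $\Phi$ be this chord minus $f$.

If $1/f$ is not convex, let $p-qu$ be the chord, so that $q>0$. Then $f(u)(p-qu)-1$ vanishes at the endpoints and is negative between them. Add a positive multiple of $1+u$ small enough that the sum is still negative somewhere. Let $(a,b)$ be a component, inside the original interval, of the set where the sum is negative.

**The Games.** The games depend on a small parameter $\theta>0$. The attacker's pair $(r^a,p^a)$ is $(b,a)$ at target 1, $(\theta,0)$ at target 3, and $(0,0)$ elsewhere. Only the weights $w_1$ and $w_3(c_3)=f_3(\theta(1-c_3))$ vary. Let $C$ be the sum of the other weights, and let $W=w_1+w_3+C$.

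Choose $\beta>0$ and $h$ with
$$2\beta f_3(0)<q'(b-a),\qquad \frac{f(a)}{f(a)+C}<h<\frac{f(b)}{f(b)+C},$$
and put
$$\beta'=\theta\min\{w_3(\tfrac34)-w_3(1),\ w_3(\tfrac15)-w_3(\tfrac25)\}>0.$$
The table gives $U_i(c_j,j)$. All other entries are zero.

| target | defender 1 | defender 2 |
|---|---|---|
| 1 | $p-q\,(b-(b-a)c_1)$ | $1$ |
| 2 | $\big(p'+q'(a+(b-a)c_2)\big)/w_2$ | $0$ |
| 3 | $\beta(2c_3-1)$ | $h$ |
| 4 | $0$ | $\beta'c_4$ |

Each entry is affine and nondecreasing in coverage, so this is a weak game.

Suppose that it has an NE $(x^\theta,y^\theta)$ for every small $\theta$. Let $(x,y)$ be a limit along a sequence $\theta\to0$. By continuity, $x$ is a best response to $y$ in the game with $\theta=0$. In that game $W$ depends only on $c_1$.

**Defender 2 Uses Only Targets 3 and 4.** We have $x_4<1$. Otherwise defender 1 would gain by moving its resource to one of targets 2 and 3 that $y$ does not cover fully. So $x_4^\theta<1$ far along the sequence, and defender 2 gains strictly from adding resources to target 4.

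Since $U_2<1$, uncovering target 1 cannot hurt defender 2. Coverage outside $\{1,3,4\}$ does not affect it. Hence $y_3^\theta+y_4^\theta=1$, and the same holds for $y$.

**Defender 1 Chooses an Extreme.** Consider the limit game. Moving any other resource, used or unused, to target 2 while keeping $x_1$ fixed leaves $W$ unchanged. It raises $WU_1$ at a rate of at least $q'(b-a)-2\beta f_3(0)>0$. Thus $x_1+x_2=1$.

On this segment, with $u=b-(b-a)x_1$,
$$U_1=\frac{\Phi(u)+\beta f_3(0)(2y_3-1)}{f(u)+f_3(0)+C}.$$
The unique maximizer is $x_1=1$ if $y_3>\frac12$, and $x_1=0$ if $y_3<\frac12$. If $y_3=\frac12$, the maximizers are the two endpoints. So either $x_1=0$ and $y_3\le\frac12$, or $x_1=1$ and $y_3\ge\frac12$.

**Defender 2 Wants the Opposite.** For $\theta>0$,
$$U_2=h+\frac{D+\beta'w_4c_4}{W},\qquad D=w_1-h(w_1+C).$$
The denominator is bounded above and away from zero. Moving resources between targets 3 and 4 does not change $D$.

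Suppose that $x_1=0$ and $y_3\le\frac12$. Then $D$ tends to a positive constant, and eventually $c_3\le\frac34$. Covering target 3 fully lowers $W$ by at least $\beta'/\theta$.

Suppose instead that $x_1=1$ and $y_3\ge\frac12$. Then $D$ tends to a negative constant, and eventually $c_3\ge\frac25$ and $x_3^\theta\le\frac15$. Moving everything to target 4 raises $W$ by at least $\beta'/\theta$.

In both cases defender 2 gains at least $\Omega(\beta'/\theta)-O(\beta')$. This is positive for small $\theta$, a contradiction. ∎

## B Proof of Lemma 6

Suppose that all these curves lie on lines. By symmetry, so do all response curves of $\chi$. The line containing a response curve of target $t$ passes through $e_t$.

Assume first that the support of $F$ is bounded, with diameter $d>0$. On the curve $a\mapsto\chi(a,d/2,0)$, we have $\chi_3=0<\chi_2$ at $a=d$. The line through this point and $e_1$ lies in $\{\chi_3=0\}$. But $\chi_3>0$ for very negative $a$, a contradiction.

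So the support is unbounded on at least one side, which makes $\chi$ strictly positive. By Lemma 3, $\chi$ is a Luce rule. Symmetry and the shift argument of Corollary 1 show that it is soft-max with some parameter $\lambda>0$.

The function $(a,b)\mapsto\chi_1(0,-a,-b)$ is the joint distribution function of $(\xi_2-\xi_1,\xi_3-\xi_1)$. This pair therefore has the same law as under Gumbel noise of scale $1/\lambda$.

We finish with Kotlarski's [1967] argument. The Gumbel characteristic function is a value of the gamma function, so it never vanishes. Let $\psi$ be the characteristic function of $F$ divided by it. Equality of the two joint laws gives
$$\psi(s)\psi(s')\psi(-s-s')=1.$$
Taking $s'=0$ gives $\psi(s)\psi(-s)=|\psi(s)|^2=1$. Hence $\psi(s+s')=\psi(s)\psi(s')$, and by continuity $\psi(s)=e^{\mathrm i bs}$ for some real $b$. So $F$ is a shifted Gumbel distribution. ∎

## C Proof of Theorem 3

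**The Game.** We describe the defenders' payoffs as losses that do not depend on coverage. By Lemma 1, a small fixed increase of the rewards then turns this weak game into a game.

| target | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| loss of defender 1 | $5$ | $3$ | $0$ | $0$ |
| loss of defender 2 | $-9$ | $0$ | $10$ | $4$ |
| $\alpha_t$ | $1$ | $3$ | $1$ | $3$ |

**The Attacker.** The weights are $w_t=\alpha_tf(1-c_t)$, where $f$ is positive, $C^1$ and strictly increasing, and
$$f(\tfrac12)=1,\quad f(\tfrac12-\tfrac\delta3)\le\epsilon,\quad f(\tfrac12+\tfrac\delta3)\le1+\epsilon,\quad f(u+\delta)\ge3f(u)/\epsilon\ \text{ for all }u.$$
To construct $f$, let $(\ln f)'$ be continuous and positive. Make it equal to a large constant outside $(\frac12,\frac12+\frac\delta3)$, with integral at most $\ln(1+\epsilon)$ over that interval.

The last displayed condition makes this Luce attacker a $(\delta,\epsilon)$-ABF. Some target always has coverage at most $\frac12$. Hence the game is not $\frac14$-saturated, and the total weight $W$ is at least 1.

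Suppose that no suitable $\zeta,\epsilon_0$ exist. Then there is a sequence of such attackers and profiles along which both $\epsilon$ and the regrets tend to zero. Write $\ell_1,\ell_2$ for the expected losses, and put $X=w_1+w_2$ and $Y=w_3+w_4$.

**Two Deviations.** Call $\{1,2\}$ the home of defender 1 and $\{3,4\}$ the home of defender 2. Let $\hat w_t\ge w_t$ be the weight of $t$ when only its home defender's coverage is counted, and define $\hat X,\hat Y$ accordingly. Each defender has one resource, so
$$(\hat w_1\ge1\text{ or }\hat w_2\ge3)\quad\text{and}\quad(\hat w_3\ge1\text{ or }\hat w_4\ge3). \tag{2}$$

A defender can *withdraw*, by removing its coverage from the opponent's home. It can also *expose* a home target $t$, by putting $\frac12-\frac\delta3$ on $t$ and the rest on its other home target. Exposure makes the weights of these two targets at most $\alpha_t(1+\epsilon)$ and $3\epsilon$. Both deviations change the weights in the opponent's home to $\hat w$.

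Since $\hat X,\hat Y\ge1$, exposure gives
$$\ell_1\le\min\Big\{\frac5{1+\hat Y},\frac9{3+\hat Y}\Big\}+o(1)\le\frac94+o(1),\qquad \ell_2\le\frac{12}{3+\hat X}+o(1)\le3+o(1). \tag{3}$$

**The Weights Stay Bounded.** We have $\ell_1\ge3X/W$ and $\ell_2\ge4-13X/W$. With (3), these give
$$\tfrac1{13}-o(1)\le X/W\le\tfrac34+o(1).$$
Thus $\ell_1\ge\frac3{13}-o(1)$. By (3), $\hat Y$ is bounded, and hence so are $Y$ and $W$. Pass to a subsequence on which all these quantities converge, allowing $\hat w_1$ and $\hat w_2$ to be infinite. From now on the symbols denote the limits.

**Only Four Outcomes Remain.** Since $\ell_1>0$, withdrawal would benefit defender 1 unless $\hat Y=Y$. By (2), therefore, $w_3\ge1$ or $w_4\ge3$. The definition of $\ell_1$ and (3) give
$$(5-\ell_1)w_1+(3-\ell_1)w_2=\ell_1Y\le\min\{5-\ell_1,\ 3(3-\ell_1)\}. \tag{4}$$
Both coefficients are positive, so $w_1\le1$. It follows that
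$$\ell_2W=10w_3+4w_4-9w_1\ge1.$$

Now $\ell_2>0$, so withdrawal would benefit defender 2 unless $\hat X=X$. By (2) and (4), $(w_1,w_2)$ is $(1,0)$ or $(0,3)$.

Exposure by defender 2 gives $\ell_2\le(10-9w_1)/(1+X)$ and $\ell_2\le(12-9w_1)/(3+X)$. Equivalently,
$$(10-\ell_2)w_3+(4-\ell_2)w_4=\ell_2X+9w_1\le\min\{10-\ell_2,\ 3(4-\ell_2)\}.$$
Since $\ell_2\le3$, and $w_3\ge1$ or $w_4\ge3$, the pair $(w_3,w_4)$ is also $(1,0)$ or $(0,3)$.

The losses $(\ell_1,\ell_2)$ in the four remaining outcomes are:

| | $(w_3,w_4)=(1,0)$ | $(w_3,w_4)=(0,3)$ |
|---|---|---|
| $(w_1,w_2)=(1,0)$ | $(5/2,\ 1/2)$ | $(5/4,\ 3/4)$ |
| $(w_1,w_2)=(0,3)$ | $(9/4,\ 5/2)$ | $(3/2,\ 2)$ |

In each cell, one defender lowers its loss by at least $\frac14$ by exposing its other home target. This contradicts the vanishing regrets. ∎

## D Proof of Lemma 7

All hidden constants depend only on $\rho$ and $\Gamma$. Fix a $\zeta$-NE. Let $A_i$ be the total weight of $B_i$, and let $W$ be the total weight of all targets. Then
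$$U_i=\frac{nI_i-hw_i-A_i}{W}.$$
Put $v_i=-U_i-\zeta$. Primes denote values after a deviation by defender $i$.

In every profile, the $nL$ ballast targets have total coverage at most $n$. Jensen's inequality therefore gives
$$\sum_iA_i\ge nL. \tag{5}$$

**Step 1: Rough Estimates.** Defender $i$ can spread its resource evenly over $B_i$. Then $A_i'\le L$, and no weight outside $B_i$ decreases. Its new utility is at least $-(L+1)/W'$, where $W'\ge\max\{nL,W-A_i\}$. Hence
$$v_i\le\frac{L+1}{\max\{nL,\ W-A_i\}}. \tag{6}$$

Since $I_i\le3$ and $W\ge nL$, we have $v_i=A_i/W+O(1/L)$. Thus $A_i/W\le1/n+O(1/L)$ for every $i$. These $n$ ratios sum to at least $1-1/L$, so each equals $1/n+O(n/L)$. Using (6) once more for the bound on $W$, we obtain
$$v_i=h+O(n^{-2})\in(0,\tfrac12),\qquad W=O(nL)=O(n^4).$$

**Step 2: A Deviation Inequality.** Let $P_t$ be the payoff of defender $i$ at target $t$. The equilibrium condition says that $\sum_tw_t'(P_t+v_i)\le0$ for every deviation. Also, $\sum_tw_t(P_t+v_i)=-\zeta W$.

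Call a target *foreign* if it is neither gate $i$ nor in $B_i$. On foreign targets, $P_t+v_i>0$. Subtracting the two relations shows that every deviation that adds no coverage to any foreign target satisfies
$$(A_i-A_i')(1-v_i)+(w_i'-w_i)(v_i-h)\le\zeta W. \tag{7}$$

Applied to the even deviation of Step 1, this gives $A_i\le L+O(n^{-2})$ for all $i$. With (5), we get $A_i=L+O(1/n)$ and $W=nL+O(n)$. Therefore
$$W(v_i-h)=A_i+hw_i-nI_i-\zeta W-hW=n(\tau-I_i)+O(1). \tag{8}$$

**Step 3: Foreign Coverage of Gates Is Negligible.** Let $s_i$ be the amount that defender $i$ puts on gate $i$. Consider the deviation that keeps $s_i$ and spreads $1-s_i$ evenly over $B_i$. It leaves $w_i$ unchanged, so (7) gives
$$A_i\le L\,g(\sigma s_i/L)+2\zeta W.$$
Let $C_i=\sum_{t\in B_i}c_t$. By Jensen's inequality,
$$A_i\ge L\,g(\sigma(1-C_i)/L).$$

Let $\kappa>0$ be the right derivative of $g$ at 0. The slope of $g$ on $[0,\infty)$ is at least $\kappa$. So the last two inequalities imply
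$$\kappa\sigma(1-C_i-s_i)\le2\zeta W,$$
which holds trivially if the left side is negative.

Let $E$ be the total amount that defenders put on gates other than their own. Counting resources gives $E\le\sum_i(1-C_i-s_i)$. Hence
$$\kappa E\le2n\zeta W/\sigma=O(1/n).$$
By convexity, $g(-c)\ge1-\kappa c$. So if defender $i$ removes its own coverage from gate $i$, the weight of that gate becomes $1-O(1/n)$.

**Step 4: The Gates Compute.** Suppose that $I_i<\tau-\rho/2$. By (8), $v_i-h\ge1/W$ for large $n$. Let defender $i$ uncover its gate and change nothing else. Then (7) gives
$$w_i'-w_i\le\zeta W^2=O(n^{-6}).$$
By Step 3, $w_i\ge1-O(1/n)\ge1-\rho/2$.

Suppose that $I_i>\tau+\rho/2$. By (8), $h-v_i\ge1/W$ for large $n$. Let defender $i$ scale its strategy by $1-s_0$ and add $s_0$ to its gate. The coverage of each ballast target falls by at most $s_0$. So (1) gives
$$A_i'\le(1+\Gamma\sigma)A_i,\qquad w_i'\le\min\{w_i,\rho/4\}.$$
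By (7),
$$w_i-w_i'\le W(\zeta W+\Gamma\sigma A_i)=O(1/n).$$
Thus $w_i\le\rho/2$ for large $n$. ∎
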